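\documentclass[notitlepage,11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[mathscr]{eucal}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Uadm}{\mathfrak{U}}
\newcommand{\Usm}{\mathfrak{U}_{\mathsf{sm}}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\Sobl}{\mathscr{W}_{\mathrm{loc}}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\D}{\mathrm{d}}
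\newcommand{\av}{\xrightarrow{\mathrm{av}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Equivalence of Robustness and Continuity for Controlled Diffusions]
{Equivalence of Robustness and Continuity under Approximate Models for Discounted Drift Control of Smooth Nondegenerate Multidimensional Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Controls designed for a sequence of approximate models are called robust if they become optimal for the true system. For controlled diffusions, robustness is usually derived from convergence of the coefficients, by way of convergence of the optimal values (continuity). We ask whether these steps can be reversed. We consider discounted control of the drift of a nondegenerate diffusion in $\mathbb{R}^d$ with a compact action space. The approximate models share growth, local boundedness and ellipticity constants, but need not share a modulus of continuity. We first show that continuity holds for every bounded running cost if and only if two conditions are met: the action-dependent part of the drift converges in measure, uniformly in the action, and the remaining coefficient errors average out along the paths of the approximate models. These conditions imply robustness. Our main result is the converse. If $d\ge2$, the true coefficients are smooth in the state, and the true drift depends on the action somewhere, then robustness for every cost, even from a single initial state, forces both conditions on all of $\mathbb{R}^d$. The control may act on an arbitrarily small ball only. The converse is false for $d=1$. Its proof uses quantitative unique continuation and a count of solutions.
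\end{abstract}

\maketitle

\section{Introduction}

An optimal control is computed from a model and then used on a system which differs from that model. One would like to know which features of the model must be accurate for the resulting loss to be small. The robustness theory of controlled diffusions gives sufficient conditions for this. The aim of this article is to find a condition which is also necessary.

To describe the problem, let $V_c$ and $V^n_c$ be the optimal discounted values for a running cost $c$ in the true model and in the $n$-th approximate model. Let $v_n^*$ be optimal in the $n$-th model, and let $\cJ^{v}(x,c)$ be the true cost of a policy $v$. Following Pradhan and Y\"uksel \cite{PY}, \emph{continuity} means that $V_c^n\to V_c$, and \emph{robustness} means that $\cJ^{v_n^*}(\cdot,c)\to V_c$. In \cite{PY}, continuity is derived from almost everywhere convergence of the coefficients, continuous in the action variable, and is then used as a step towards robustness. We ask whether this route is forced. If a sequence of models yields asymptotically optimal controls for every cost, must it also predict the optimal values, and in what sense must its coefficients converge? Precise statements are in Section~\ref{S-problems}.

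There are reasons to expect a negative answer. An optimal policy depends on the model only through comparisons between actions, and where the drift does not depend on the action these comparisons do not involve the model at all. Moreover, the approximate coefficients may oscillate in both the state and the action, so there need not be a limiting model to compare with the true one.

Sufficient conditions have been studied in many settings. For discrete time we refer to \cite{KY,KRY}, where continuous convergence of the transition kernels plays the central role. For diffusions, bounds on the loss appear in \cite{GL}, and stability of regularized feedback controls in \cite{RZ}. The analysis of \cite{PY} has been extended to near-Brownian noise in \cite{PSY} and to regime-switching diffusions in \cite{PR}. Approximations with almost everywhere convergent measurable coefficients are considered in \cite{CPP}. In these results, closeness of the models is a hypothesis.

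The converse question has been studied for Markov decision processes. In \cite{Ri}, transition probabilities are recovered from policies which perform well on multi-step goals, and in \cite{Le} they are recovered from $Q$-values. The work closest to ours is that of Batra \cite{Ba}, who classifies the pairs of discounted models on $N$ states with the same optimal actions for every state-action reward. Near a strictly positive kernel there is an $N(N-1)$-dimensional family of such kernels, and their value functions differ. Thus robustness does not imply continuity for finite models, even along a constant sequence. We are not aware of a necessary and sufficient condition for robustness of controlled diffusions.

\smallskip
\noindent{\bf Contributions and main results.}
We consider nondegenerate diffusions with controlled drift, a compact action space and bounded running costs. The approximate models share growth, local boundedness and ellipticity constants. No convergence or equicontinuity is assumed. Condition (B) of Section~\ref{S-problems} asks that the differences between the drifts of different actions converge in measure, uniformly in the actions. It asks of the other coefficient errors only that they average out along the paths of the approximate models.
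\begin{itemize}
\item {\it Continuity.} In every dimension, the discounted values converge for all costs if and only if (B) holds (Theorem~\ref{T-cont}). Convergence at one initial state, for all costs, already implies robustness (Theorem~\ref{T-rob}).
\item {\it Robustness.} Suppose that $d\ge2$, the true coefficients are smooth in the state, and the true drift depends on the action somewhere. Then robustness for all costs is equivalent to continuity for all costs, and to (B) (Theorem~\ref{T-main}). This fails for $d=1$ (Section~\ref{S-examples}).
\item {\it Convergence of the coefficients.} If in addition the models share local Lipschitz constants, then robustness is equivalent to locally uniform convergence of the drifts and diffusion matrices (Corollary~\ref{C-main}). In this class the sufficient condition of \cite{PY} is therefore necessary, up to the choice of the square root of the diffusion matrix.
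\item {\it Other criteria.} Under the hypotheses of the second item, robustness at one discount rate implies continuity and robustness at every discount rate. Under a uniform Lyapunov condition it implies both for the ergodic cost as well (Theorem~\ref{T-erg}).
\end{itemize}

The difficulty in the converse is that the control may act only on a small ball, while (B) concerns all of $\Rd$. We show that robustness determines one directional derivative of the Green function on that ball. A modelling error elsewhere could go unnoticed only if it generated many solutions of an elliptic equation which are constant in that direction. Such solutions depend on $d-1$ variables, and a quantitative count shows that there are too few of them.

Several ingredients have a history. Averaging of nondivergence coefficients against the density of the process goes back to Freidlin \cite{Fr}, and is related to $G$-convergence \cite{ZS}. Our averaging lemma uses perturbed test functions as in \cite{Ku}. The test costs of Lemma~\ref{L-test} are an asymptotic form of potential-based reward shaping \cite{NHR}; the exact form is used for identification in \cite{Ba}. The proof of Lemma~\ref{L-few} is modelled on dimension bounds for harmonic functions of polynomial growth \cite{CM,Li}. Recovering an operator, up to a scalar factor, from the derivatives of finitely many solutions is an idea of Bal and Uhlmann \cite{BU}.

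Section~\ref{S-setup} sets out the problem. Section~\ref{S-disc} characterizes continuity and shows that it implies robustness. Section~\ref{S-green} studies the Green function, and Section~\ref{S-nec} proves the converse. The ergodic cost is treated in Section~\ref{S-erg}, and the examples in Section~\ref{S-examples}.

\section{Description of the problem}\label{S-setup}

The action space $\Act$ is a compact metric space. The true system is
\begin{equation*}
\D X_t=b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t,\qquad X_0=x\in\Rd,
\end{equation*}
where $W$ is a standard Wiener process in $\Rd$. We put $a=\frac12\sigma\sigma^{\mathsf T}$. The set $\Uadm$ of admissible controls consists of the non-anticipative processes with values in the probability measures on $\Act$. Functions of the action are extended to such measures by integration. The set of stationary Markov controls $U_t=v(X_t)$, with $v$ Borel, is denoted by $\Usm$. We assume the following.
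\begin{itemize}
\item[(A1)] \emph{Regularity:} $b$ is continuous on $\Rd\times\Act$, and $b,\sigma$ are locally Lipschitz in $x$, uniformly in the action.
\item[(A2)] \emph{Growth:} $\langle b(x,\zeta),x\rangle^++\Tr(\sigma\sigma^{\mathsf T})(x)\le C_0(1+|x|^2)$ on $\Rd\times\Act$.
\item[(A3)] \emph{Local bounds:} for each $R>0$, $a(x)\ge C_R^{-1}I$ and $|b(x,\zeta)|\le C_R$ when $|x|\le R$.
\end{itemize}
The equation then has a unique strong solution for each control in $\Uadm$ or $\Usm$ \cite[Theorems 2.2.4 and 2.2.12]{ABG}. For the converse we also use the following hypothesis, which concerns the true model only.
\begin{itemize}
\item[(A4)] We have $d\ge2$. The functions $a$ and $b(\cdot,\zeta)$, $\zeta\in\Act$, belong to $\cC^\infty(\Rd)$. There are $x,\zeta,\zeta'$ with $b(x,\zeta)\ne b(x,\zeta')$.
\end{itemize}

\subsection{Cost criteria}
Let $\fC$ be the set of bounded Borel functions on $\Rd\times\Act$ which are continuous in the action. Let $\fC_0\subset\fC$ consist of those which are locally Lipschitz in $x$, uniformly in the action. Up to additive constants, $\fC_0$ is the class of costs used in \cite{PY}. Fix $\alpha>0$. The discounted cost and its optimal value are
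\begin{equation*}
\cJ^U(x,c)=\Exp^U_x\int_0^\infty e^{-\alpha t}c(X_t,U_t)\,\D t,\qquad V_c(x)=\inf_{U\in\Uadm}\cJ^U(x,c).
\end{equation*}
The ergodic cost and its optimal value are
\begin{equation*}
\sE_x(c,U)=\limsup_{T\to\infty}\frac1T\,\Exp_x^U\int_0^Tc(X_t,U_t)\,\D t,\qquad \sE^*(c)=\inf_{x,U}\sE_x(c,U).
\end{equation*}

The generator is $\sL_\zeta f=\Tr(a\nabla^2f)+b(\cdot,\zeta)\cdot\nabla f$. We fix a reference action $\zeta_0$ and put
\begin{equation*}
b^0(x)=b(x,\zeta_0),\qquad \beta(x,\zeta)=b(x,\zeta)-b^0(x),\qquad P=\alpha-\sL_{\zeta_0}.
\end{equation*}
For bounded Borel $f$ on $\Rd$, let $\cR f=\cJ^{\zeta_0}(\cdot,f)$. This is the unique bounded $\Sobl^{2,p}(\Rd)$ solution of $Pu=f$. Here and below $p\ge d+1$ is fixed.

\subsection{Approximate models}
Let $(b_n,\sigma_n)$ be models satisfying (A1)--(A3), with $C_0$ and $C_R$ independent of $n$. \emph{These hypotheses on the true and approximate models are in force throughout.} The Lipschitz constants and the moduli of continuity in the action may depend on $n$. Objects of the $n$-th model carry an index $n$, as in $a_n$, $\beta_n$, $P_n$, $\cR_n$, $\cJ_n^U$, $V_c^n$. We write
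\begin{equation*}
\mu_n(f)=\cR_nf(0)
\end{equation*}
for the discounted occupation measure of the $n$-th model under the reference action.

Let $f_n,f$ be Borel functions on $\Rd$ which are bounded on each ball, uniformly in $n$. We say that $f_n$ \emph{averages to} $f$, and write $f_n\av f$, if
\begin{equation*}
\mu_n\bigl(\varphi\,(f_n-f)\bigr)\to0\qquad\text{for all }\varphi\in\cC_c(\Rd).
\end{equation*}
By Lemma~\ref{L-path} below, this notion does not depend on $\alpha$, on $\zeta_0$, or on the choice of the origin.

\subsection{Continuity and robustness problems}\label{S-problems}
We call $v_n\in\Usm$ \emph{nearly optimal for $c$} if $\cJ_n^{v_n}(0,c)-V^n_c(0)\to0$. This refers to the approximate models only. We compare the following properties of the sequence of models.
\begin{itemize}
\item[(C)] \textbf{Continuity:} $V^n_c(x)\to V_c(x)$ for all $c\in\fC_0$ and $x\in\Rd$.
\item[(C$_0$)] \textbf{Continuity at one state:} $V^n_c(0)\to V_c(0)$ for all $c\in\fC_0$.
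\item[(R)] \textbf{Robustness:} for all $c\in\fC$ and all $v_n$ nearly optimal for $c$, we have $\cJ^{v_n}(\cdot,c)\to V_c$ locally uniformly.
\item[(R$_0$)] \textbf{Robustness at one state:} for each $c\in\fC_0$ there is some choice of optimal controls $v^*_n\in\Usm$ of the approximate models with $\cJ^{v_n^*}(0,c)\to V_c(0)$.
\item[(B)] \textbf{Convergence of the models:}
\begin{itemize}
\item[(B1)] $a_n\av a$ and $b^0_n\av b^0$, entry by entry;
\item[(B2)] $\sup_{\zeta\in\Act}|\beta_n(\cdot,\zeta)-\beta(\cdot,\zeta)|\to0$ in measure.
\end{itemize}
\end{itemize}
Convergence in measure always refers to Lebesgue measure on each ball. The condition of \cite{PY} is that, for almost every $x$, $\sigma_n(x)\to\sigma(x)$ and $b_n(x,\zeta_n)\to b(x,\zeta)$ whenever $\zeta_n\to\zeta$. It implies (B), by compactness of $\Act$ and Lemma~\ref{L-av}.

\begin{example}\label{Ex}
We return to the following models in Section~\ref{S-examples}.
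\begin{itemize}
\item[(i)] Let $a_n(x)=\theta(nx)a(x)$ and $b_n(x,\zeta)=b(x,\zeta)+F(nx)$. Here $\theta>0$ and $F$ are smooth and periodic, $1/\theta$ has mean one, and $F/\theta$ has mean zero.
\item[(ii)] Let $\Act$ be the closed unit ball of $\Rd$, $\sigma_n=\sigma=I$, $b=\zeta$ and $b_n=(1+\sin nx_1)\zeta$.
\item[(iii)] Let $d=\alpha=1$, $\Act=\{0,1\}$, $a=1$ and $b=\zeta g(x)$, where $0\not\equiv g\in\cC_c^\infty(-1,0)$. For all $n$ let $a_n=1+\theta$ and $b_n=b+\theta'-\theta$, where $0\le\theta\in\cC_c^\infty(1,2)$ and $\theta\not\equiv0$.
\end{itemize}
\end{example}

\subsection*{Notation}
\begin{itemize}
\item $\sB_r(z)$ is the open ball with centre $z$ and radius $r$, $\sB_r=\sB_r(0)$, and $\tau_r$ is the exit time from $\sB_r$.
\item $|A|$ is Lebesgue measure, $\cH^{d-1}$ is Hausdorff measure, and $\Sobl^{k,p}$ are the local Sobolev spaces.
\item For $c_j,c\in\fC$, we write $c_j\rightsquigarrow c$ if the $c_j$ are uniformly bounded and $\sup_\zeta|c_j(\cdot,\zeta)-c(\cdot,\zeta)|\to0$ in measure. The mollifications in $x$ of any $c\in\fC$ lie in $\fC_0$ and converge to $c$ in this sense, by Lebesgue's differentiation theorem for $\cC(\Act)$-valued functions.
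\end{itemize}

\section{Analysis of Discounted Cost}\label{S-disc}

\subsection{Known estimates}
We quote two estimates whose constants depend on the model only through (A2) and (A3). For $R,\epsilon>0$ there are $K,\kappa_0>0$ such that
\begin{equation}\label{E-Krylov}
\Exp^U_x\int_0^{\tau_{2R}}|f(X_t)|\,\D t\le K\|f\|_{L^d(\sB_{2R})},\qquad
\Exp^v_x\int_0^{\tau_{2R}}\Ind_A(X_t)\,\D t\ge\kappa_0
\end{equation}
for all $x\in\sB_R$, $U\in\Uadm$, $v\in\Usm$, all Borel $f$, and all Borel $A\subset\sB_R$ with $|A|\ge\epsilon$. The first is Krylov's estimate \cite[Chapter 2]{Kr80}. The second goes back to Evans \cite{Ev} and Fabes and Stroock \cite{FS}; see \cite{Kr21} for processes with drift.

\begin{lemma}\label{L-occ}
The following hold uniformly over the true and approximate models.
\begin{itemize}
\item[(i)] $\Exp_x^Ue^{-\alpha\tau_R}\to0$ as $R\to\infty$, uniformly in $U$ and locally uniformly in $x$.
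\item[(ii)] If $c_j\rightsquigarrow0$, then $\cJ^U(x,c_j)\to0$, uniformly in $U$ and locally uniformly in $x$.
\item[(iii)] For $R,\epsilon>0$ there is $\kappa>0$ with $\cJ^v(x,\Ind_A)\ge\kappa$ for all $x,v,A$ as in \eqref{E-Krylov}.
\end{itemize}
\end{lemma}

\begin{proof}
By (A2), $\sL_\zeta(1+|x|^2)\le2C_0(1+|x|^2)$. Hence the probability that $\tau_R\le T$ is at most $e^{2C_0T}(1+|x|^2)/(1+R^2)$. This gives (i), and (ii) follows from (i) and \eqref{E-Krylov}. For (iii), the first estimate in \eqref{E-Krylov} and the Markov property bound $\Exp^v_x\tau_{2R}^2$. So $\Exp^v_x(\tau_{2R}-T)^+\le\kappa_0/2$ for some fixed $T$, and we may take $\kappa=e^{-\alpha T}\kappa_0/2$.
\end{proof}

Thus, for uniformly bounded $f_n\ge0$ and any $v_n\in\Usm$,
\begin{equation}\label{E-equiv}
\cJ_n^{v_n}(0,f_n)\to0\iff f_n\to0\text{ in measure}\iff\cJ^{v_n}(0,f_n)\to0 .
\end{equation}
By (ii), properties (C) and (C$_0$) extend from $\fC_0$ to $\fC$. For the same reason, the results on the discounted cost are unchanged if the $n$-th model is given a cost $c_n\rightsquigarrow c$ in (C) and (R), as in \cite{PY}.

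We will use the following compactness principle. Suppose that $u_j\in\Sobl^{2,p}(\Rd)$ satisfy
\begin{equation}\label{E-comp}
\sup_j\|u_j\|_\infty<\infty,\qquad |Pu_j|\le K_R(1+|\nabla u_j|)\ \text{ on each }\sB_R .
\end{equation}
Absorbing the gradient term into the drift, we see from \cite[Theorem 9.11]{GT} that $(u_j)$ is bounded in $\Sobl^{2,p}$, and hence precompact in $\cC^1_{\mathrm{loc}}$. If in addition $Pu_j\to f$ in measure with $f$ bounded, then every limit is a bounded solution of $Pu=f$, and so $u_j\to\cR f$ in $\cC^1_{\mathrm{loc}}$.

For $c\in\fC_0$, the value $V_c$ is the unique bounded $\cC^2$ solution of the HJB equation
\begin{equation}\label{E-HJB}
PV_c=\min_{\zeta\in\Act}\bigl[\beta(\cdot,\zeta)\cdot\nabla V_c+c(\cdot,\zeta)\bigr],
\end{equation}
and the optimal stationary controls are its almost everywhere minimizing selectors \cite[Theorem 3.5.6]{ABG}. By mollification, Lemma~\ref{L-occ}(ii) and \eqref{E-comp}, for $c\in\fC$ we have $V_c\in\Sobl^{2,p}$ and \eqref{E-HJB} holds almost everywhere. Define the excess cost of an action in the true model, and its truncation, by
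\begin{equation*}
\Delta_c(x,\zeta)=\beta(x,\zeta)\cdot\nabla V_c(x)+c(x,\zeta)-\min_{\zeta'}\bigl[\beta(x,\zeta')\cdot\nabla V_c(x)+c(x,\zeta')\bigr],\qquad D_c=\Delta_c\wedge1 .
\end{equation*}
The same compactness argument shows that
\begin{equation}\label{E-stab}
c_j\rightsquigarrow c\quad\Longrightarrow\quad V_{c_j}\to V_c\text{ in }\cC^1_{\mathrm{loc}}\ \text{ and }\ D_{c_j}\rightsquigarrow D_c .
\end{equation}
Finally, the It\^o--Krylov formula gives, for $x\in\sB_R$,
\begin{equation}\label{E-Ito}
\Bigl|\cJ_n^U(x,c)-V_c(x)-\Exp_x^{n,U}\!\int_0^{\tau_R}\!e^{-\alpha t}\bigl[\Delta_c(X_t,U_t)+(\sL^n_{U_t}-\sL_{U_t})V_c(X_t)\bigr]\D t\Bigr|
\le\frac{2\|c\|_\infty}{\alpha}\Exp^{n,U}_xe^{-\alpha\tau_R}.
\end{equation}
This also holds with the true model in place of the $n$-th, in which case the second term of the integrand is zero.

\subsection{Averaging}

\begin{lemma}\label{L-av}
Let $f_n$ be bounded on each ball, uniformly in $n$.
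\begin{itemize}
\item[(i)] Averaged limits are linear, commute with multiplication by a fixed locally bounded Borel function, preserve inequalities, and are unique almost everywhere.
\item[(ii)] If $f_n\to f$ in measure, then $f_n\av f$. If $f_n\ge0$ and $f_n\av0$, then $f_n\to0$ in measure.
\item[(iii)] Along a subsequence, $f_n$ averages to some $f$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{L-occ}(ii), the $\mu_n$ have locally uniformly integrable densities $g_n$. Hence the test function in the definition may be any bounded Borel function with compact support. If $0\le f_n\av f$, testing with the indicator of $\{f<-\epsilon\}\cap\sB_R$ and using Lemma~\ref{L-occ}(iii) shows that this set is null. This proves (i), and (ii) follows from \eqref{E-equiv}. For (iii), pass to a subsequence along which $g_n\to g$ and $g_nf_n\to\gamma$ weakly in $L^1_{\mathrm{loc}}$. On each ball $|\gamma|$ is bounded by a multiple of $g$, and we take $f=\gamma/g$, with $0/0=0$.
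\end{proof}

Averaging was defined with the reference action only. It then takes place under all controls.

\begin{lemma}\label{L-path}
Let $f_n$ be uniformly bounded and supported in a fixed ball, with $f_n\av0$. Then for every $T>0$,
\begin{equation*}
\sup_{x\in\Rd}\,\sup_{U\in\Uadm}\,\Exp^{n,U}_x\sup_{t\le T}\Bigl|\int_0^tf_n(X_s)\,\D s\Bigr|\to0 .
\end{equation*}
Consequently $\Exp_x^{n,U}\int_0^\tau e^{-\alpha't}f_n(X_t)\,\D t\to0$ for each $\alpha'>0$, uniformly in $x$, $U$ and the stopping time $\tau\le\infty$.
\end{lemma}

\begin{proof}
The functions $w_n=\cR_nf_n$ are uniformly bounded. They are locally equicontinuous by the Krylov--Safonov estimate \cite[Corollary 9.24]{GT}. Suppose that $w_n\to w$ locally uniformly along a subsequence. We have
\begin{equation*}
P_n(w_n^2)=2w_nf_n-\alpha w_n^2-2a_n\nabla w_n\cdot\nabla w_n ,
\end{equation*}
so the It\^o--Krylov formula gives $\alpha\mu_n(w_n^2)\le2\mu_n(w_nf_n)=2\mu_n(wf_n)+o(1)\to0$. By \eqref{E-equiv}, $w=0$. Hence $w_n\to0$ locally uniformly along the whole sequence.

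Choose nonnegative $\chi,\eta\in\cC_c^\infty$ with $\chi=1$ near the supports of the $f_n$ and $\eta=1$ on $\supp\chi$. Put $\epsilon_n=\sup_{\supp\eta}|w_n|$. Since $\sL^n_\zeta w_n=\alpha w_n-f_n+\beta_n\cdot\nabla w_n$, (A3) and Young's inequality give
\begin{equation*}
\sL^n_\zeta(\eta^2w_n^2)\ge C^{-1}\eta^2|\nabla w_n|^2-C\epsilon_n ,
\end{equation*}
with $C$ independent of $n$ and $\zeta$. Therefore $\Exp^{n,U}_x\int_0^T(\eta^2|\nabla w_n|^2)(X_t)\,\D t\to0$ uniformly in $x$ and $U$. Also,
\begin{equation*}
|\sL^n_\zeta(\chi w_n)+f_n|+|\sigma_n^{\mathsf T}\nabla(\chi w_n)|\le C\bigl(\epsilon_n+\eta|\nabla w_n|\bigr).
\end{equation*}
The It\^o--Krylov formula for $\chi w_n$ and Doob's inequality now prove the first assertion. For the second, integrate by parts on $[0,\tau\wedge T]$ and note that the remainder is $O(e^{-\alpha'T})$.
\end{proof}

By Lemma~\ref{L-av}, every subsequence has a further subsequence along which $a_n\av\bar a$ and $b_n^0\av\bar b$. We call
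\begin{equation*}
\bar P=\alpha-\bar\sL,\qquad\bar\sL=\Tr(\bar a\nabla^2)+\bar b\cdot\nabla,
\end{equation*}
a \emph{limit operator}. Its coefficients are measurable and locally bounded, and $\bar a$ is locally uniformly positive definite. Moreover,
\begin{equation}\label{E-growth}
\bar\sL(1+|x|^2)\le2C_0(1+|x|^2)\quad\text{a.e.}
\end{equation}
The next lemma produces costs for which the approximate problems can be solved explicitly, up to a vanishing error.

\begin{lemma}\label{L-test}
Let $\phi\in\cC_c^\infty(\Rd)$, $k\in\fC$, and
\begin{equation}\label{E-hn}
h_n(x)=\min_{\zeta}\bigl[\beta_n(x,\zeta)\cdot\nabla\phi(x)+k(x,\zeta)\bigr].
\end{equation}
Consider a subsequence with limit operator $\bar P$ along which $h_n\av h$, and put $c=\bar P\phi+k-h\in\fC$. Along this subsequence $V_c^n\to\phi$ uniformly, and any Borel minimizing selectors in \eqref{E-hn} are nearly optimal for $c$.
\end{lemma}

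\begin{proof}
Write
\begin{equation*}
c=(\alpha-\sL^n_\zeta)\phi+\bigl[\beta_n\cdot\nabla\phi+k-h_n\bigr]+f_n,\qquad f_n=(\bar P-P_n)\phi+h_n-h .
\end{equation*}
In the $n$-th model the first term has discounted cost $\phi(x)$ under every control. The second term is nonnegative, and vanishes at the minimizers. Finally, $f_n\av0$, and $f_n=0$ a.e.\ outside $\supp\phi$, where $h_n$ does not depend on $n$. By Lemma~\ref{L-path}, the cost of $f_n$ tends to zero uniformly in $x$ and $U$.
\end{proof}

\subsection{Continuity and its consequences}

\begin{theorem}\label{T-cont}
Under (A1)--(A3), properties (B) and (C) are equivalent. When they hold, $V^n_c\to V_c$ locally uniformly for every $c\in\fC$.
\end{theorem}

\begin{proof}
Assume (B), and let $c\in\fC_0$, so that $V_c\in\cC^2$. We have
\begin{equation*}
(\sL^n_\zeta-\sL_\zeta)V_c=(P-P_n)V_c+(\beta_n-\beta)\cdot\nabla V_c .
\end{equation*}
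For fixed $R$, the contributions of these two terms to \eqref{E-Ito} tend to zero uniformly in $U$ and $x\in\sB_R$. This follows from Lemma~\ref{L-path} for the first term, and from Lemma~\ref{L-occ}(ii) for the second. Moreover $\Delta_c\ge0$, with equality under a minimizing selector of \eqref{E-HJB}. Letting $n\to\infty$ and then $R\to\infty$, we obtain $V_c^n\to V_c$ locally uniformly. Lemma~\ref{L-occ}(ii) extends this to $c\in\fC$.

Now assume (C). For $\phi\in\cC_c^\infty(\Rd)$ put
\begin{equation}\label{E-rn}
r_n=\min_\zeta\,(\beta_n-\beta)(\cdot,\zeta)\cdot\nabla\phi .
\end{equation}
Taking $\zeta=\zeta_0$ shows that $r_n\le0$. Consider a subsequence with limit operator $\bar P$, and a further subsequence along which $r_n\av r$. Apply Lemma~\ref{L-test} with $k=-\beta\cdot\nabla\phi$. Together with (C), it shows that $V_c=\phi$ for $c=\bar P\phi-\beta\cdot\nabla\phi-r$. Then \eqref{E-HJB} gives
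\begin{equation*}
(\bar P-P)\phi=r\le0\quad\text{a.e.}
\end{equation*}
The same inequality holds for $-\phi$. Hence $\bar P=P$ and $r=0$. Since the subsequences were arbitrary, (B1) holds and $r_n\av0$. By Lemma~\ref{L-av}(ii), $r_n\to0$ in measure. Choosing $\phi=\pm x_i$ on a given ball yields (B2).
\end{proof}

We turn to robustness. The loss of a sequence of policies vanishes exactly when their excess cost vanishes in measure.

\begin{lemma}\label{L-loss}
For $c\in\fC$ and $v_n\in\Usm$, the following are equivalent:
\begin{itemize}
\item[(a)] $\cJ^{v_n}(0,c)\to V_c(0)$;
\item[(b)] $D_c(\cdot,v_n(\cdot))\to0$ in measure;
\item[(c)] $\cJ_n^{v_n}(0,D_c)\to0$;
\item[(d)] $\cJ^{v_n}(\cdot,c)\to V_c$ locally uniformly.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{E-equiv}, (b) and (c) are equivalent. Letting $R\to\infty$ in \eqref{E-Ito} for the true model gives $\cJ^{v_n}(0,c)-V_c(0)\ge\cJ^{v_n}(0,D_c)$, so (a) implies (b). On each $\sB_R$, $\Delta_c$ is bounded by a multiple of $D_c$. Hence (b) implies (d), by \eqref{E-Ito} and Lemma~\ref{L-occ}. Clearly (d) implies (a).
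\end{proof}

\begin{theorem}\label{T-rob}
Under (A1)--(A3), property (C$_0$) implies (R), and (R) is equivalent to (R$_0$).
\end{theorem}

\begin{proof}
Clearly (R) implies (R$_0$). Let $c\in\fC$, let $v_n$ be nearly optimal for $c$, and write $D=D_c$. By Lemma~\ref{L-loss}, it suffices to derive $\cJ_n^{v_n}(0,D)\to0$ from either (C$_0$) or (R$_0$).

Assume (C$_0$). In the true model $\cJ^U(x,c-D)=V_c(x)+\cJ^U(x,\Delta_c-D)$, by \eqref{E-Ito} and monotone convergence. The function $\Delta_c-D$ is nonnegative and vanishes at the minimizers of \eqref{E-HJB}. Hence $V_{c-D}=V_c$, and
\begin{equation*}
\cJ_n^{v_n}(0,D)=\cJ^{v_n}_n(0,c)-\cJ^{v_n}_n(0,c-D)\le V^n_c(0)-V^n_{c-D}(0)+o(1)\to0 .
\end{equation*}

Assume (R$_0$). By Lemma~\ref{L-occ}(ii), there are mollifications $c_\epsilon\in\fC_0$ of $c-\epsilon D$ such that
\begin{equation*}
\sup_{n,U}\cJ_n^U(0,|c_\epsilon-c+\epsilon D|)\le\epsilon^2,\qquad c_\epsilon\rightsquigarrow c\ \text{ as }\epsilon\downarrow0 .
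\end{equation*}
Let $v_n^\epsilon$ be the controls which (R$_0$) provides for $c_\epsilon$. Their optimality gives
\begin{equation*}
\cJ_n^{v_n^\epsilon}(0,c-\epsilon D)\le\cJ_n^{v_n}(0,c-\epsilon D)+2\epsilon^2 .
\end{equation*}
Since $\cJ_n^{v_n}(0,c)\le\cJ_n^{v_n^\epsilon}(0,c)+o(1)$, we get $\cJ_n^{v_n}(0,D)\le\cJ_n^{v_n^\epsilon}(0,D)+2\epsilon+o(1)$ for fixed $\epsilon$. By Lemma~\ref{L-loss}, $\cJ_n^{v_n^\epsilon}(0,D_{c_\epsilon})\to0$. Therefore
\begin{equation*}
\limsup_{n\to\infty}\cJ_n^{v_n}(0,D)\le2\epsilon+\sup_{n,U}\cJ^U_n(0,|D-D_{c_\epsilon}|).
\end{equation*}
The right side tends to zero with $\epsilon$, by \eqref{E-stab} and Lemma~\ref{L-occ}(ii).
\end{proof}

\section{Analysis of the Green Function}\label{S-green}

Throughout this section we assume (A4). Let $P^*$ be the formal adjoint of $P$, and let $G$ be the Schwartz kernel of $\cR$. Since $P\cR f=\cR Pf=f$ for test functions $f$, we have $P_xG=P_y^*G=0$ off the diagonal. The operator $P_x+P^*_y$ is elliptic, so $G$ is smooth there. For $\varphi\in\cC_c^\infty(\Rd)$, the identity $P\cR f=f$ gives
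\begin{equation}\label{E-repr}
\int G(x,y)P^*\varphi(x)\,\D x=\varphi(y),\qquad y\notin\supp P^*\varphi .
\end{equation}
Also $G\ge0$ and $\int G(x,y)\,\D y\le1/\alpha$.

For a smooth function $m$, let $jm=(m,\nabla m,\nabla^2m)$ be its $2$-jet. It takes values in the Euclidean space $\mathbb{J}=\RR\times\Rd\times\mathrm{Sym}_d$. Interior estimates for $P^*$ on balls of radius comparable to $|x-y|$ show that, on bounded sets,
\begin{equation}\label{E-Gbound}
|j_yG(x,y)|\le C|x-y|^{-d-2}.
\end{equation}
We write $P^*m=\mathbf{p}\cdot jm$ with $\mathbf{p}\colon\Rd\to\mathbb{J}$ smooth. The jets at $y$ of solutions of $P^*m=0$ lie in the hyperplane $H_y=\mathbf{p}(y)^\perp$.

An \emph{active ball} is an open ball $\omega$, together with an action $\zeta_1$, such that the vector field $\xi=\beta(\cdot,\zeta_1)$ has no zero in $\bar\omega$. By (A4), there are two active balls with disjoint closures. Given an active ball, put $O=\Rd\setminus\bar\omega$ and
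\begin{equation*}
m_x(y)=\xi(x)\cdot\nabla_xG(x,y),\qquad x\in\omega,\ y\in O .
\end{equation*}
Each $m_x$ solves $P^*m_x=0$ in $O$. For bounded Borel $f$ with compact support in $O$,
\begin{equation}\label{E-mx}
\xi(x)\cdot\nabla\cR f(x)=\int m_xf\,\D y,\qquad x\in\omega .
\end{equation}
Thus $m_x(y)$ measures how a cost incurred at $y$ affects the comparison of $\zeta_1$ with $\zeta_0$ at $x$. Define
\begin{align*}
Z&=\{y\in O: m_x(y)=0\text{ for all }x\in\omega\},\\
E&=\{y\in O:\text{the vectors }jm_x(y),\ x\in\omega,\text{ do not span }H_y\}.
\end{align*}
These sets are closed in $O$. We have $Z\subset E$, because $H_y$ contains jets with nonzero first entry. We will show that both sets are small. This requires a lower and an upper bound on how small a solution can be inside $\omega$.

\begin{lemma}\label{L-prop}
Let $Q$ be a second order elliptic operator with smooth real coefficients.
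\begin{itemize}
\item[(i)] If $Qu=0$ in $\sB_\rho(z)$, $0<s\le\rho/8$ and $\tau\ge C$, then
\begin{equation*}
\sup_{\sB_{\rho-2s}(z)}|u|\le Cs^{-2-d/2}\Bigl(e^\tau\sup_{\sB_{\rho/2}(z)}|u|+e^{-\tau s/C}\sup_{\sB_{\rho-s}(z)}|u|\Bigr).
\end{equation*}
\item[(ii)] Let $\Omega$ be a bounded connected open set, $K\subset\Omega$ a compact set, and $B\subset\Omega$ a ball. There are $C$ and $\vartheta\in(0,1)$ such that all bounded solutions of $Qu=0$ in $\Omega$ satisfy
\begin{equation*}
\sup_K|u|\le C\bigl(\sup_B|u|\bigr)^\vartheta\bigl(\sup_\Omega|u|\bigr)^{1-\vartheta}.
\end{equation*}
\end{itemize}
The constants depend only on $\rho$ (respectively $\Omega,K,B$), the ellipticity constant, and the $\cC^2$ norms of the coefficients.
\end{lemma}

\begin{proof}
These estimates are standard; we include the argument for the dependence on $s$. Let $\psi(x)=e^{-\Lambda|x-z|}$ with $\Lambda$ large and fixed. The Carleman estimate \cite[Chapter VIII]{Ho} gives
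\begin{equation*}
\|e^{\tau\psi}w\|_{L^2}\le C\|e^{\tau\psi}Qw\|_{L^2}\qquad\text{for }\tau\ge C,\quad w\in\cC_c^\infty(\{\rho/8<|x-z|<\rho\}).
\end{equation*}
Take $w=\chi u$, where $\chi=1$ for $\rho/3\le|x-z|\le\rho-\frac32s$ and $\chi$ is supported in $\rho/4<|x-z|<\rho-\frac54s$. Denote the two suprema on the right of (i) by $S_1$ and $S_2$. By interior gradient estimates, $|Qw|\le CS_1$ on the inner transition shell, and $|Qw|\le Cs^{-2}S_2$ on the outer one. We have $0<\psi\le1$, and $\psi$ decreases by at least $s/C$ between the radii $\rho-\frac74s$ and $\rho-\frac32s$. Hence
\begin{equation*}
\|u\|_{L^2(\sB_{\rho-7s/4}(z))}\le C\bigl(e^\tau S_1+s^{-2}e^{-\tau s/C}S_2\bigr).
\end{equation*}
The local $L^2$ to $L^\infty$ estimate on balls of radius $s/4$ proves (i). Taking $s=\rho/8$ and optimizing in $\tau$ gives a three-ball inequality. Iterating it along finitely many chains of balls in $\Omega$ gives (ii), as in \cite[Section 5]{ARRV}.
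\end{proof}

Let $\mathcal N$ be the space of bounded solutions of $Pu=0$ in $\omega$ which also satisfy $\xi\cdot\nabla u=0$ in $\omega$.

\begin{lemma}\label{L-few}
There are a ball $\omega'\subset\omega$ and a constant $C$ with the following property. For every integer $N\ge1$, every subspace of $\mathcal N$ of finite dimension $L\ge CN^{d-2}$ contains some $u\ne0$ with
\begin{equation*}
\sup_{\omega'}|u|\le2^{-N}\sup_\omega|u| .
\end{equation*}
\end{lemma}

\begin{proof}
On part of $\omega$ choose smooth coordinates $(t,z)\in(-4,4)\times\{z\in\RR^{d-1}:|z|<4\}$ in which $\xi$ is parallel to $\partial_t$. In these coordinates each $u\in\mathcal N$ is a function of $z$ alone. Let $\omega'$ be a ball inside $\{|z|<1\}$, and put $\|u\|_r=\max_{|z|\le r}|u(z)|$. Since $\sL_{\zeta_0}u=\alpha u$, the function $u$ has no positive local maximum and no negative local minimum. So $\|u\|_r$ is attained on the sphere $|z|=r$, which has dimension $d-2$.

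Let $1\le r<r'=r+1/N\le2$. The interior gradient estimate gives $|\nabla u|\le CN\|u\|_{r'}$ for $|z|\le r$. Hence there is a subset $F$ of the sphere $|z|=r$, with $\#F\le C'N^{d-2}$, such that
\begin{equation}\label{E-net}
\|u\|_r\le\max_F|u|+\tfrac1{16}\|u\|_{r'},\qquad u\in\mathcal N .
\end{equation}

Take a subspace of dimension $L\ge4C'N^{d-2}$. We may assume that $\|\cdot\|_1$ is a norm on it, since otherwise we are done. Let $K_r$ be the unit ball of $\|\cdot\|_r$ in the subspace. Divide $[-1,1]$ into $16$ equal intervals, and classify the elements of $K_{r'}$ by the intervals containing their values on $F$. There are at most $16^{\#F}\le2^L$ classes. By \eqref{E-net}, two elements of one class differ by at most $\frac18+\frac2{16}=\frac14$ in $\|\cdot\|_r$. Therefore
\begin{equation*}
\vol K_{r'}\le2^L4^{-L}\vol K_r .
\end{equation*}
Applying this $N$ times gives $\vol(2^NK_2)\le\vol K_1$. So the compact set $K_1$ is not contained in the interior of $2^NK_2$, and some $u$ has $\|u\|_1\le1$ and $\|u\|_2\ge2^N$.
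\end{proof}

\begin{theorem}\label{T-thin}
Suppose that (A1)--(A4) hold. For every active ball, $|E|=0$ and $\cH^{d-1}(Z)=0$.
\end{theorem}

\begin{proof}
We claim that
\begin{equation}\label{E-claim}
\cH^{d-1}(E\cap\Sigma)=0\quad\text{for every smooth embedded hypersurface }\Sigma\subset O .
\end{equation}
This implies the theorem. Applying it to parallel hyperplanes gives $|E|=0$, so some $m=m_x$ is not identically zero. As $O$ is connected, $m$ vanishes to finite order at every point, by Aronszajn's theorem \cite{Ar}. Its zero set is thus covered by the countably many hypersurfaces $\{\partial^\iota m=0,\ \nabla\partial^\iota m\ne0\}$, where $\iota$ is a multi-index. Since $Z\subset E\cap\{m=0\}$, we get $\cH^{d-1}(Z)=0$.

Suppose that \eqref{E-claim} fails. Then there is $y_0\in\Sigma$ such that $E\cap\Sigma$ has positive $\cH^{d-1}$ measure in every neighbourhood of $y_0$.

\emph{Step 1: local preparations.} There are solutions of $P^*m=0$ near $y_0$ whose jets form a basis of $H_y$ for all $y$ near $y_0$. To see this, rescale $\sB_r(y_0)$ to the unit ball. Solve the Dirichlet problem there, taking as data a basis of the polynomials of degree at most two annihilated by $\Tr(a(y_0)\nabla^2)$. There are $\dim H_y$ such polynomials. By Schauder theory the solutions exist for small $r$, and converge to these polynomials in $\cC^2$ as $r\to0$. So their jets are independent at $y_0$ for small $r$, and hence also nearby.

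Let $\nu$ be a unit normal to $\Sigma$. Fix $\rho>0$ so small that the following hold, with $\Sigma_0=\Sigma\cap\sB_{\rho/16}(y_0)$:
\begin{itemize}
\item $\sB_{4\rho}(y_0)\subset O$, and the solutions just constructed have the stated property on this ball;
\item for $y\in\Sigma_0$, the ball $\sB_\rho(y+\rho\nu(y))$ does not meet $\Sigma_0$.
\end{itemize}
Fix also $R$ with $\bar\omega\cup\sB_{4\rho}(y_0)\subset\sB_R$.

\emph{Step 2: many elements of $\mathcal N$.} For small $\delta>0$, take a maximal $\delta$-separated set $y_1,\dots,y_L$ in $E\cap\Sigma_0$. Then $C^{-1}\delta^{1-d}\le L\le C\delta^{1-d}$. Here and below the constants do not depend on $\delta$. Since $y_i\in E$, there is a unit vector $\gamma_i\in H_{y_i}$ orthogonal to $jm_x(y_i)$ for all $x\in\omega$. For $t\in\RR^L$ put
\begin{equation*}
u(x)=\sum_{i=1}^Lt_i\,\gamma_i\cdot j_yG(x,y_i).
\end{equation*}
Then $Pu=0$ away from the points $y_i$, and $u|_\omega\in\mathcal N$ by the choice of the $\gamma_i$. Suppose that $\max_i|t_i|=1$, and relabel so that $|t_1|=1$. By \eqref{E-Gbound},
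\begin{equation}\label{E-upper}
|u(x)|\le C\delta^{-2d-1}\qquad\text{if }x\in\sB_R\text{ and }\min_i|x-y_i|\ge\delta/8 .
\end{equation}

\emph{Step 3: a lower bound in $\omega'$.} By Step 1, there is a solution $m$ of $P^*m=0$ with $jm(y_1)=\gamma_1$ and $\|m\|_{\cC^2(\sB_\rho(y_0))}\le C$. Let $\chi$ be a cutoff at scale $\delta$, equal to one on $\sB_{\delta/4}(y_1)$ and supported in $\sB_{\delta/2}(y_1)$. Then $P^*(\chi m)$ is bounded by $C\delta^{-2}$ and supported in the shell $S=\{\delta/4\le|x-y_1|\le\delta/2\}$. Differentiating \eqref{E-repr} in $y$, we find
\begin{equation*}
1=\Bigl|\sum_it_i\,\gamma_i\cdot j(\chi m)(y_i)\Bigr|=\Bigl|\int uP^*(\chi m)\,\D x\Bigr|\le C\delta^{d-2}\sup_S|u| .
\end{equation*}

We carry this bound to $\omega'$ in three moves. First, the shell $\{\delta/8<|x-y_1|<3\delta/4\}$ is connected, because $d\ge2$. After rescaling it to unit size, Lemma~\ref{L-prop}(ii) applies with constants independent of $\delta$. With \eqref{E-upper}, it gives, for small $\delta$,
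\begin{equation*}
\sup_{B}|u|\ge\delta^{C_1},\qquad B=\sB_{\delta/8}\bigl(y_1+\tfrac38\delta\,\nu(y_1)\bigr).
\end{equation*}
Second, let $z=y_1+\rho\nu(y_1)$ and $s=\delta/8$. Then $B\subset\sB_{\rho-2s}(z)$, $Pu=0$ in $\sB_\rho(z)$, and \eqref{E-upper} holds on $\sB_{\rho-s}(z)$. Apply Lemma~\ref{L-prop}(i) with $\tau=C_2\delta^{-1}\log(1/\delta)$. If $C_2$ is large, the second term on the right contributes at most $\frac12\delta^{C_1}$. Thus
\begin{equation*}
\sup_{\sB_{\rho/2}(z)}|u|\ge\exp\bigl(-C_3\delta^{-1}\log(1/\delta)\bigr).
\end{equation*}
Third, $\sB_{\rho/2}(z)$ lies in the fixed compact set $K=\{\rho/4\le|x-y_0|\le2\rho\}$. Apply Lemma~\ref{L-prop}(ii) to $K$, the ball $\omega'$, and the connected set $\Omega=\sB_R\setminus\overline{\sB_{\rho/8}(y_0)}$. Using \eqref{E-upper} again, we see that $u|_\omega\ne0$ and
\begin{equation}\label{E-lower}
\sup_{\omega'}|u|\ge\exp\bigl(-C_4\delta^{-1}\log(1/\delta)\bigr)\sup_\omega|u| .
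\end{equation}

\emph{Step 4: counting.} By homogeneity, the functions $u|_\omega$ form an $L$-dimensional subspace of $\mathcal N$ on which \eqref{E-lower} holds. Let $N=\lceil\delta^{-1-1/d}\rceil$. Then $N^{d-2}=O(\delta^{1-d+2/d})=o(L)$, so Lemma~\ref{L-few} applies for small $\delta$. Comparing it with \eqref{E-lower} gives
\begin{equation*}
\delta^{-1-1/d}\log2\le C_4\,\delta^{-1}\log(1/\delta),
\end{equation*}
which is false for small $\delta$. This proves \eqref{E-claim}.
\end{proof}

We can now show that the functions $m_x$ determine $P$ among the limit operators, although the coefficients of these are only measurable.

\begin{theorem}\label{T-rigid}
Suppose that (A1)--(A4) hold. Let $\bar P$ be a limit operator such that, for every active ball,
\begin{equation}\label{E-orth}
\int m_x\,\bar P\phi\,\D y=0\qquad\text{for all }x\in\omega\text{ and }\phi\in\cC_c^\infty(O\setminus Z).
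\end{equation}
Then $\bar a=a$ and $\bar b=b^0$ almost everywhere in $\Rd$.
\end{theorem}

\begin{proof}
Put $\lambda=\Tr\bar a/\Tr a$. This function is locally bounded above and away from zero. In the sense of distributions,
\begin{equation}\label{E-Leib}
P(\lambda\phi)=\phi\,P\lambda-\lambda\sL_{\zeta_0}\phi-2a\nabla\lambda\cdot\nabla\phi .
\end{equation}
Hence $\bar P\phi=P(\lambda\phi)$ for all test functions on an open set if and only if, on that set,
\begin{equation}\label{E-three}
\bar a=\lambda a,\qquad\bar b=\lambda b^0+2a\nabla\lambda,\qquad P\lambda=\alpha .
\end{equation}
We fix an active ball and prove \eqref{E-three} on successively larger sets.

\emph{Step 1: on $O\setminus E$.} By the Leibniz rule, $\bar P^*m=\bar{\mathbf p}\cdot jm$ for smooth $m$. Here $\bar{\mathbf p}$ is a $\mathbb J$-valued distribution whose last entry is $-\bar a$. Near a point of $O\setminus E$, finitely many of the $jm_x$ form a basis of $H_y$. Together with the constant jet $(0,0,I)\notin H_y$, they form a smooth frame of $\mathbb J$. The distribution $\bar{\mathbf p}-\lambda\mathbf p$ annihilates each $jm_x$ by \eqref{E-orth}, and it annihilates $(0,0,I)$ by the definition of $\lambda$. So $\bar{\mathbf p}=\lambda\mathbf p$, that is, $\bar P^*=\lambda P^*$. Taking adjoints gives \eqref{E-three} on $O\setminus E$. Since $|E|=0$, the first identity holds almost everywhere in $O$.

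\emph{Step 2: on $O\setminus Z$.} Near a point of $O\setminus Z$, some $m=m_x$ has no zero. By \eqref{E-orth} and Step 1,
\begin{equation*}
\sum_{i,l}\partial_i\partial_l(a^{il}\lambda m)=\alpha m+\dv(\bar bm)\in\Sobl^{-1,2}.
\end{equation*}
Elliptic regularity gives $\lambda m\in\Sobl^{1,2}$, and so $\lambda\in\Sobl^{1,2}(O\setminus Z)$. Both sides of the second identity in \eqref{E-three} are therefore functions on $O\setminus Z$. They agree off the null set $E$, so the identity holds on $O\setminus Z$. Now \eqref{E-Leib} gives $\bar P\phi-P(\lambda\phi)=(\alpha-P\lambda)\phi$ there. Pairing with $m$ and using \eqref{E-orth} and $P^*m=0$, we get $m(\alpha-P\lambda)=0$. This is the third identity.

\emph{Step 3: on $\Rd$.} Suppose that $F,f$ are locally bounded on $O$ and that $\dv F=f$ on $O\setminus Z$. Then $\dv F=f$ on $O$. Indeed, by Theorem~\ref{T-thin}, a compact part of $Z$ can be covered by finitely many balls with $\sum r_i^{d-1}$ arbitrarily small. This gives Lipschitz cutoffs, equal to one near that part, with arbitrarily small $\mathscr W^{1,1}$ norm, and these can be inserted into the weak formulation.

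By the second identity, each $\partial_i\lambda=\dv(\lambda e_i)$ satisfies an equation of this type. So that identity holds on $O$, and $\nabla\lambda$ is locally bounded on $O$. The third identity is then of the same type, with $F=a\nabla\lambda$, and it too holds on $O$. Using two active balls with disjoint closures, we obtain \eqref{E-three} on $\Rd$.

\emph{Step 4: $\lambda=1$.} Since $P\lambda=\alpha$, the function $\lambda$ has a smooth positive version, and hence $\bar a$ and $\bar b$ have smooth versions. It\^o's formula gives
\begin{equation*}
\lambda(x)\ge\alpha\,\Exp^{\zeta_0}_x\int_0^{\tau_R}e^{-\alpha t}\,\D t\to1\qquad\text{as }R\to\infty .
\end{equation*}
On the other hand, $\bar P(1/\lambda)=P1=\alpha$, and the diffusion generated by $\bar\sL$ does not explode, by \eqref{E-growth}. The same argument gives $1/\lambda\ge1$. Hence $\lambda=1$, and \eqref{E-three} completes the proof.
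\end{proof}

\section{Necessary Conditions for Robustness}\label{S-nec}

We now prove the main result.

\begin{theorem}\label{T-main}
Suppose that all models satisfy (A1)--(A3), with common constants in (A2) and (A3), and that the true model satisfies (A4). Then (B), (C), (C$_0$), (R) and (R$_0$) are equivalent.
\end{theorem}

\begin{proof}
By Theorems~\ref{T-cont} and \ref{T-rob}, it remains to show that (R) implies (B). Property (R) is inherited by subsequences of models, because (R$_0$) is. So Lemma~\ref{L-loss} shows that, in the situation of Lemma~\ref{L-test},
\begin{equation}\label{E-transfer}
D_c(\cdot,v_n(\cdot))\to0\ \text{ in measure, for all Borel minimizing selectors $v_n$ in \eqref{E-hn}.}
\end{equation}

Fix an active ball $\omega$, a subsequence with limit operator $\bar P$, and $\phi\in\cC_c^\infty(O)$. Let $K$ be a uniform bound for $|\beta_n\cdot\nabla\phi|+|\beta\cdot\nabla\phi|$, and let $\varrho(\zeta)$ be the distance from $\zeta$ to $\zeta_0$. As the $\beta_n$ need not be equicontinuous, a continuous penalty cannot remove the effect of actions near $\zeta_0$. To keep track of this effect, put
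\begin{equation*}
q_n^M=\min_\zeta\bigl[\beta_n(\cdot,\zeta)\cdot\nabla\phi+M\varrho(\zeta)\bigr],\qquad M\in\mathbb N .
\end{equation*}
These functions take values in $[-K,0]$, increase with $M$, and vanish outside $\supp\phi$. Along a further subsequence, $q_n^M\av q^M$ for every $M$, and $q^M\uparrow q_\phi\le0$ almost everywhere. We choose this subsequence so that $q_{-\phi}$ is defined as well.

\emph{Step 1: an identity for $\bar P$.} We show that
\begin{equation}\label{E-key}
\int m_x\,(\bar P\phi-q_\phi)\,\D y=0,\qquad x\in\omega .
\end{equation}
Apply Lemma~\ref{L-test} with $k^M(x,\zeta)=M\varrho(\zeta)\Ind_{\Rd\setminus\omega}(x)$. Then $h_n=q_n^M$, and the cost is $c^M=\bar P\phi+k^M-q^M$. Write $V^M=V_{c^M}$. On $\omega$ we have $c^M=0$, and every action is a minimizer in \eqref{E-hn}. Use \eqref{E-transfer} with selectors equal to a given action on $\omega$. It follows that $\Delta_{c^M}=0$ on $\omega\times\Act$, that is,
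\begin{equation}\label{E-flat}
\beta(x,\zeta)\cdot\nabla V^M(x)=0,\qquad(x,\zeta)\in\omega\times\Act .
\end{equation}
The HJB equation reads
\begin{equation*}
PV^M=\bar P\phi-q^M+e^M,\qquad e^M=\min_\zeta\bigl[\beta(\cdot,\zeta)\cdot\nabla V^M+k^M(\cdot,\zeta)\bigr].
\end{equation*}
Since $k^M\ge0$ and $k^M(\cdot,\zeta_0)=0$, the $V^M$ are uniformly bounded and $|e^M|\le2C_R|\nabla V^M|$ on $\sB_R$. Thus \eqref{E-comp} holds, and $\nabla V^M$ is locally bounded uniformly in $M$. On $\omega$ we have $e^M=0$, by \eqref{E-flat}. Outside $\omega$ the minimizers in $e^M$ tend to $\zeta_0$ as $M\to\infty$, so $e^M\to0$ by continuity of $\beta$. The compactness principle gives $V^M\to\cR(\bar P\phi-q_\phi)$ in $\cC^1_{\mathrm{loc}}$. Now \eqref{E-key} follows from \eqref{E-flat} and \eqref{E-mx}.

\emph{Step 2: proof of (B1).} Call a ball in $O$ \emph{good} if some $m_x$ has no zero in it. The good balls cover $O\setminus Z$. Suppose that $\phi$ is supported in a good ball. Adding \eqref{E-key} for $\phi$ and $-\phi$ gives $\int m_x(q_\phi+q_{-\phi})\,\D y=0$. As $q_{\pm\phi}\le0$, and some $m_x$ has a fixed sign on their supports, we obtain
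\begin{equation}\label{E-qzero}
q_\phi=0\quad\text{a.e.}
\end{equation}
So \eqref{E-key} reduces to \eqref{E-orth} for such $\phi$. A partition of unity gives \eqref{E-orth} for all $\phi\in\cC_c^\infty(O\setminus Z)$. By Theorem~\ref{T-rigid}, $\bar P=P$. This holds for every limit operator, which proves (B1).

\emph{Step 3: proof of (B2).} Let $\phi$ be supported in a good ball, and define $r_n\le0$ by \eqref{E-rn}. We show that $r_n\to0$ in measure. It suffices to do this along a subsequence as above. Then $q^M\uparrow0$ by \eqref{E-qzero}.

Fix $\epsilon\in(0,1)$. For $M\in\mathbb N$ and a Borel set $A\subset\supp\phi$, put
\begin{equation*}
k(x,\zeta)=\begin{cases}\min\{M\varrho(\zeta),\ \epsilon-\beta(x,\zeta)\cdot\nabla\phi(x)\},&x\in A,\\ M\varrho(\zeta),&x\notin A .\end{cases}
\end{equation*}
Note that $k\ge-K$ and $k(\cdot,\zeta_0)=0$. Consider all costs
\begin{equation}\label{E-family}
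c=P\phi+k-h,\qquad\text{with }h\text{ Borel},\quad|h|\le K,\quad h=q^M\text{ outside }A .
\end{equation}
Their values $V_c$ satisfy \eqref{E-comp} uniformly. Outside $A$ we have
\begin{equation*}
PV_c=P\phi-q^M+\min_\zeta\bigl[\beta(\cdot,\zeta)\cdot\nabla V_c+M\varrho(\zeta)\bigr].
\end{equation*}
Along any sequence of such costs with $M\to\infty$ and $|A|\to0$, we therefore have $PV_c\to P\phi$ in measure, and so $V_c\to\phi$ in $\cC^1_{\mathrm{loc}}$. Hence there are $M_0$ and $\eta>0$ such that every cost \eqref{E-family} with $M\ge M_0$ and $|A|\le\eta$ satisfies
\begin{equation}\label{E-close}
|\beta\cdot\nabla(V_c-\phi)|\le\epsilon/2\quad\text{on }\supp\phi\times\Act .
\end{equation}

Fix such $M$ and $A$. In \eqref{E-hn} we have $h_n=\min\{q_n^M,\epsilon+r_n\}$ on $A$, and $h_n=q^M_n$ outside $A$. Along any further subsequence on which $h_n$ has an averaged limit, the cost of Lemma~\ref{L-test} is thus of the form \eqref{E-family}. Let $v_n$ be $\Act$-valued minimizing selectors in \eqref{E-hn}, and put
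\begin{equation*}
A_n=\{x\in A:\epsilon+r_n(x)<q_n^M(x)\}.
\end{equation*}
For $x\in A_n$, the action $\zeta=v_n(x)$ must satisfy $k(x,\zeta)=\epsilon-\beta(x,\zeta)\cdot\nabla\phi(x)$. Comparing $\zeta$ with $\zeta_0$ and using \eqref{E-close}, we get
\begin{equation*}
\Delta_c(x,\zeta)\ge\beta(x,\zeta)\cdot\nabla V_c(x)+k(x,\zeta)\ge\epsilon/2 .
\end{equation*}
By \eqref{E-transfer}, $|A_n|\to0$ along each such further subsequence. By Lemma~\ref{L-av}(iii), it follows that $|A_n|\to0$.

Partition $\supp\phi$ into finitely many sets $A$ of measure at most $\eta$. For each $M\ge M_0$, we obtain $|r_n|\le|q_n^M|+\epsilon$ outside a set whose measure tends to zero. Hence
\begin{equation*}
\limsup_{n\to\infty}\mu_n(|r_n|)\le\sup_n\mu_n(|q^M|)+\epsilon/\alpha .
\end{equation*}
Let $M\to\infty$, using Lemma~\ref{L-occ}(ii), and then let $\epsilon\to0$. By \eqref{E-equiv}, $r_n\to0$ in measure.

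Taking $\phi=\pm x_i$ on compact subsets of a good ball, we see that $\sup_\zeta|\beta_n-\beta|\to0$ in measure on that ball. By Theorem~\ref{T-thin}, countably many good balls, belonging to two active balls with disjoint closures, cover $\Rd$ up to a null set. This proves (B2).
\end{proof}

\begin{corollary}\label{C-main}
Under the hypotheses of Theorem~\ref{T-main}, the following hold.
\begin{itemize}
\item[(i)] If (R$_0$) holds for one discount rate, then (C) and (R) hold for every discount rate.
\item[(ii)] Suppose that the local Lipschitz constants in (A1) do not depend on $n$. Then (R$_0$) holds if and only if $a_n\to a$ and $b_n\to b$ uniformly on compact subsets of $\Rd$ and $\Rd\times\Act$, respectively.
\item[(iii)] Suppose that a model satisfying (A1)--(A3) shares an optimal stationary control with the true model for each $c\in\fC_0$. Then it has the same $a$ and $b$.
\end{itemize}
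\end{corollary}

\begin{proof}
By Lemma~\ref{L-path}, (B) does not depend on $\alpha$, which gives (i). In (ii), the functions $a_n$, $b_n^0$ and $\sup_\zeta|\beta_n-\beta|$ are locally equicontinuous. The Arzel\`a--Ascoli theorem and the uniqueness of averaged limits show that (B) is then equivalent to the stated convergence. Part (iii) is (ii) for a constant sequence.
\end{proof}

\section{Analysis of Ergodic Cost}\label{S-erg}

We use the uniform Lyapunov condition of \cite{PY}.
\begin{itemize}
\item[(A5)] There are a constant $\widehat C$ and inf-compact functions $\mathcal V\in\cC^2(\Rd)$ and $\mathsf h\in\cC(\Rd\times\Act)$, with $\mathsf h$ locally Lipschitz in $x$ uniformly in $\zeta$, such that $\sL_\zeta\mathcal V\le\widehat C-\mathsf h$ and $\sL^n_\zeta\mathcal V\le\widehat C-\mathsf h$ for all $n$.
\end{itemize}
We recall its consequences from \cite[Sections 3.2, 3.3 and Theorems 3.7.11, 3.7.12]{ABG}. In each model, every $v\in\Usm$ has an invariant probability measure $\eta_v$, equivalent to Lebesgue measure. With $\pi_v(\D x,\D\zeta)=\eta_v(\D x)v(x)(\D\zeta)$, we have $\sE_x(c,v)=\int c\,\D\pi_v$ and $\int\mathsf h\,\D\pi_v\le\widehat C$. These measures are thus tight, uniformly over the models. A probability measure $\pi$ is of the form $\pi_v$ if and only if $\int\sL_\zeta\phi\,\D\pi=0$ for all $\phi\in\cC_c^2(\Rd)$. For $c\in\fC_0$ there is $V\in\cC^2(\Rd)$ with $\min_\zeta[\sL_\zeta V+c]=\sE^*(c)$, and the optimal stationary controls are exactly the almost everywhere minimizing selectors.

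\begin{theorem}\label{T-erg}
Suppose that (A1)--(A3), (A5) and (B) hold. Let $c\in\fC_0$, and let $v_n^*\in\Usm$ be ergodic optimal in the $n$-th model. Then
\begin{equation*}
\sE^{n*}(c)\to\sE^*(c)\qquad\text{and}\qquad\sE_x(c,v_n^*)\to\sE^*(c)\quad\text{for all }x\in\Rd .
\end{equation*}
Under (A4), the hypothesis (B) may be replaced by (R$_0$).
\end{theorem}

\begin{proof}
The function $D=(\sL_\zeta V+c-\sE^*(c))\wedge1$ is bounded, continuous and nonnegative. In the true model,
\begin{equation}\label{E-ergopt}
\int c\,\D\pi_v=\sE^*(c)\iff\int D\,\D\pi_v=0 .
\end{equation}
Let $v_n\in\Usm$ be arbitrary, and let $\phi\in\cC_c^2(\Rd)$. The functions $(P-P_n)\phi$ and $|\nabla\phi|\sup_\zeta|\beta_n-\beta|$ average to zero. By Lemma~\ref{L-path} and stationarity, their integrals against $\eta^n_{v_n}$ tend to zero. Since $\int\sL^n_\zeta\phi\,\D\pi^n_{v_n}=0$, every weak limit point of $(\pi^n_{v_n})$ is a measure $\pi_v$ of the true model.

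Taking $v_n=v_n^*$ gives $\liminf\sE^{n*}(c)\ge\sE^*(c)$. Next take all $v_n$ equal to one minimizing selector of the true model. Then $\int D\,\D\pi^n_{v_n}=0$, so every limit point is optimal by \eqref{E-ergopt}. This gives $\limsup\sE^{n*}(c)\le\sE^*(c)$.

Every limit point of $(\pi^n_{v_n^*})$ is therefore optimal. By \eqref{E-ergopt}, the functions $f_n=D(\cdot,v_n^*(\cdot))$ satisfy $\int f_n\,\D\eta^n_{v_n^*}\to0$. In each model, stationarity gives
\begin{equation*}
\int f\,\D\eta_v=\alpha\int\cJ^v(x,f)\,\eta_v(\D x).
\end{equation*}
By tightness and Lemma~\ref{L-occ}(iii), $f_n\to0$ in measure. By tightness and Lemma~\ref{L-occ}(ii), it follows that $\int D\,\D\pi_{v_n^*}\to0$ in the true model. All limit points of $(\pi_{v_n^*})$ are of the form $\pi_v$, and they are optimal by \eqref{E-ergopt}. Hence $\int c\,\D\pi_{v_n^*}\to\sE^*(c)$. The last assertion follows from Theorem~\ref{T-main}.
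\end{proof}

\section{Revisiting Example \ref{Ex}}\label{S-examples}

\begin{itemize}
\item \textbf{Oscillations which are harmless.} In Example~\ref{Ex}(i) we have $\beta_n=\beta$, so (B2) holds. Let $f$ be smooth and periodic, with $f/\theta$ of mean zero. For $\varphi\in\cC_c(\Rd)$ put $w_n=\cR_n(\varphi f(n\,\cdot))$. After division by $\theta(nx)$, the equation for $w_n$ has the fixed principal part $\Tr(a\nabla^2)$. So $(w_n)$ is bounded in $\Sobl^{2,p}$ and precompact in $\cC^1_{\mathrm{loc}}$. Passing to weak limits in the other coefficients shows that every limit is a bounded solution of $Pw=0$. Hence $w_n(0)\to0$, that is, $f(n\,\cdot)\av0$. Applying this to $\theta-1$ and to the entries of $F$ gives (B1). Thus (C) and (R) hold, although the coefficients do not converge in measure unless $\theta$ and $F$ are constant.

\item \textbf{Oscillations which are not.} In Example~\ref{Ex}(ii), the same weak convergence argument gives $\cJ^v_n(\cdot,c)\to\cJ^v(\cdot,c)$ for every fixed $v\in\Usm$ and $c\in\fC$. So the approximate models evaluate each stationary policy correctly in the limit. But (B2) fails. By Theorem~\ref{T-cont}, continuity fails for some cost. If $d\ge2$, Theorem~\ref{T-main} gives a cost in $\fC_0$ for which no choice of optimal stationary controls of the approximate models is robust.

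\item \textbf{Dimension one.} In Example~\ref{Ex}(iii), take $\zeta_0=0$ and $c\in\fC_0$. Let $\tilde V$ be the value in the approximate model, and put
\begin{equation*}
f=\theta\tilde V''+(\theta'-\theta)\tilde V'=e^x\bigl(e^{-x}\theta\tilde V'\bigr)' .
\end{equation*}
The HJB equation of that model is $P\tilde V=f+\min_\zeta[\zeta g\tilde V'+c]$. The function $\cR f(x)=\frac12\int e^{-|x-y|}f(y)\,\D y$ vanishes for $x\le1$, and hence near $\supp g$. So $\tilde V-\cR f$ solves \eqref{E-HJB}, and equals $V_c$. In particular $g\tilde V'=gV_c'$, and the two models have the same optimal controls for every $c\in\fC_0$. Thus (R$_0$) holds, while (B1), and therefore (C), fails. The hypothesis $d\ge2$ cannot be removed from Theorem~\ref{T-main}.
\end{itemize}

\section{Conclusion}

For nondegenerate diffusions with controlled drift and common bounds (A2)--(A3), condition (B) is exactly what continuity of the discounted values requires. For a smooth true model in dimension at least two, whose drift depends on the action somewhere, it is also exactly what robustness requires. The effect of the actions must be modelled accurately in measure, while the rest of the dynamics need only be correct on average. Both requirements extend to regions where the control has no effect.

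Some dependence on the action is needed, since (R$_0$) always holds when no model has a controlled drift. Smoothness of the true model enters through Section~\ref{S-green}, and we do not know whether Lipschitz coefficients suffice. For the ergodic cost we have proved sufficiency only. Multiplying $a$ and $b$ by one positive constant does not change the ergodic problem, so a converse for that criterion would have to allow for such a change of time scale.

\end{document}
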